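\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\lin}{lin}

\begin{document}
\title{How to Recover a Vector Space from Approximate Entropies: The Copy Lemma and Projective Geometries over Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We use the Copy Lemma to prove a structure theorem for probability distributions. Fix a finite field $\F_q$ and a rank $r\ge3$. Suppose that all joint entropies of a family of finite-valued random variables are within $\delta$ of a multiple of the rank function of the projective geometry $PG(r-1,q)$, for instance of the Fano plane. Then, conditional on one function of the family with entropy $O(\delta+1)$, and up to a renaming of values, the variables are exactly the linear forms of $r$ random vectors over $\F_q$. No algebraic structure on the alphabets is assumed. The constant, which we do not compute, depends only on $q$ and $r$.

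We give three applications. Every linear entropy inequality for linear forms over $\F_q$ yields an unconditional information inequality. Nearly ideal perfect secret sharing schemes for the ports of these geometries are nearly linear. A partial Steiner triple system with many Fano planes has a polynomially dense part that embeds in a binary vector space.
\end{abstract}

\section{Introduction}

Let $U_1,\dots,U_r$ be independent uniform vectors in a finite vector space over $\F_q$, and put $X_v=\sum v_iU_i$ for $v\in\F_q^r$. The \emph{entropy profile} of this family, i.e., the list of the entropies of its subfamilies, is
\[
H(X_A)=n\cdot\rk A\qquad(A\subset\F_q^r),
\]
where $n=H(U_1)$. Conversely, for $r\ge3$ a distribution with exactly this profile can be coordinatized by the methods of classical projective geometry; see Mat\'u\v{s} \cite{matus} for the Fano plane and related matroids.

Problems of information theory seldom provide an exact profile. An almost entropic point, or a secret sharing scheme with nearly optimal information ratio, fixes the entropies only up to an error $\delta$ that is small compared with $n$ but may be very large. The addition table suggested by such a distribution may then be defined on only an $\exp(-\delta)$ fraction of all pairs, and coordinatization breaks down. This difficulty is not merely technical: some consequences of exact entropy constraints are false for almost entropic points \cite{kr}.

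The closest earlier result that we know is due to Gowers and Long \cite{gl}. They showed that a partial Latin square with many associative triples has a polynomially dense part that agrees \emph{approximately} with the multiplication table of a metric group, and they asked for a more concrete description of such structures. A genuine group is obtained when almost all triples are associative (a theorem of Levi, see \cite{gl}), but Green \cite{green} proved that in general there is none. Gowers, Green, Manners and Tao \cite{ggmt} proved Marton's conjecture, which describes approximate subspaces with a loss linear in the entropic error; there an ambient vector space is given in advance. For general distributions, Matveev and Romashchenko \cite{mr} obtained robust results on the extraction of common information.

G\"urp{\i}nar and Romashchenko \cite{gr} applied the Copy Lemma to tuples of variables, together with symmetries, without writing out the underlying information inequalities. They proposed two directions of research: to find structural properties of distributions behind such arguments, and to employ richer groups of automorphisms. We combine these two directions, cloning whole geometries and averaging over $GL_k(\F_q)$ for large $k$.

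Our main result (Theorem~\ref{th:main}) concerns fixed $q$ and $r\ge3$. It says that if finite-valued variables satisfy $|H(X_A)-n\rk A|\le\delta$ for all $A\subset\F_q^r$, then there is a function $T$ of $X$ with $H(T)=O(\delta+1)$ such that, given $T$, the values can be renamed so that $X_v=\sum v_iU_i$ holds identically. The bound is independent of $n$ and of the alphabets. We are not aware of an earlier result of this kind even with the conclusion $H(T)=o(n)$ under the assumption $\delta=o(n)$.

As in \cite{ggmt}, the proof repeatedly replaces the distribution by a nearby one with a smaller error. In our setting there are two kinds of error: imperfect independence and imperfect functional dependence. After preparing the tools (Sections~\ref{sec:copy} and~\ref{sec:sym}), we dilute the first kind by increasing the rank (Section~\ref{sec:double}) and reduce the second with a random linear code (Section~\ref{sec:correct}). In both steps the gain comes from Lupanov's observation that an $m\times m$ matrix over a finite field can be evaluated in $o(m^2)$ operations. Section~\ref{sec:main} completes the proof, and Section~\ref{sec:appl} contains the applications.

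\subsection*{Notation:}
We fix $\F=\F_q$ and $r\ge3$. Logarithms are natural. The constants in $O(\cdot)$ depend only on $q$, $r$, and any parameters shown as subscripts. We write $a=b\pm c$ for $|a-b|\le c$, and $\spn A$ for the span of $A$.

A \emph{system of rank $k$} is a family $X=(X_v)_{v\in V}$ of finite-valued random variables, where $V$ is a $k$-dimensional $\F$-space and $X_0$ is constant. It may come with a \emph{condition}, which is an arbitrary random variable. \emph{All entropies of a system are conditional on its condition}, which we usually omit from formulas. We put
\[
\begin{array}{lcl}
n&:=&\max_v H(X_v),\\
e&:=&\max\{H(X_w|X_u,X_v): w\in\spn{u,v}\},\\
c_s&:=&\max\{n|B|-H(X_B): B\text{ linearly independent},\ |B|\le s\},
\end{array}
\]
and $\Delta:=c_k$, $d:=\Delta/k^2$. The \emph{defect} of the system is $\delta:=e+\Delta$. Primes mark the parameters of a newly constructed system.

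Starting from a basis, one can list the vectors of its span so that each new vector is in the span of two earlier ones. Hence
\begin{equation}\label{eq:profile}
n\rk A-c_s\le H(X_A)\le n\rk A+q^{\rk A}e\qquad\text{if }\rk A\le s .
\end{equation}
For fixed $k\ge2$, the defect is therefore equivalent, up to constant factors, to the distance from the profile to the multiples of the rank function. It is also equivalent to the linear functional
\[
D(X):=\sum_{u,v}\sum_{w\in\spn{u,v}}H(X_w|X_u,X_v)+\sum_{\text{bases }B}\Big(\sum_{b\in B}H(X_b)-H(X_B)\Big).
\]
Indeed, $D=O_k(\delta)$ and $e\le D$. For independent $u,v$ and $w=u+v$ we have
$H(X_u)+H(X_w)\le H(X_u,X_w)+D\le H(X_v)+H(X_w)+2D$.
Thus $H(X_v)\ge n-4D$ for all $v\ne0$, and $\Delta=O_k(D)$.

\section{Copy Lemma and Common Information}\label{sec:copy}

\begin{lemma}[\textbf{Copy Lemma} \cite{zy,dfz}]\label{l:copy}
Every distribution of tuples $(A,B,Z)$ has an extension $(A,B,Z,B')$ in which $(A,B')$ is distributed as $(A,B)$ and $I(B';B,Z|A)=0$.
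\end{lemma}

We call $B'$ a \emph{copy of $B$ over $A$}. If there is a condition, it is treated as a part of $A$. We will use two standard Shannon type inequalities:
\begin{align}
H(K|Z)&\le H(K|A)+H(K|B)+I(A;B|Z),\label{eq:sh1}\\
I(A;B|K)&\le H(K|A)+H(K|B)+I(A;B)-H(K).\label{eq:sh2}
\end{align}

The next lemma produces a copy with small conditional entropies. It is an entropy form of the Poisson matching lemma of Li and Anantharam \cite{la}; see also \cite{le}.

\begin{lemma}\label{l:race}
For every $\eta>0$ there is $C_\eta\ge1$ with the following property. For all finite-valued $A,B,P$ there are a variable $\rho$, independent of all given variables, and a function $K$ of $A,B,\rho$ and the condition, such that $K$ is a copy of $P$ over $(A,B)$ and
\[
H(K|A,\rho)\le C_\eta I(P;B|A)+\eta,\qquad H(K|B,\rho)\le C_\eta I(P;A|B)+\eta .
\]
\end{lemma}
\begin{IEEEproof}
Let $\rho=(\xi_p)$ consist of independent standard exponential variables, one for each value $p$ of $P$. Let $\mu$ be the law of $P$ given $(A,B)$, let $\nu$ be its law given $A$, and let $t$ be their total variation distance. Let $K$ minimize $\xi_p/\mu(p)$, and let $\tau$ be the minimum. Given $(A,B)$, the variable $K$ has law $\mu$, and $\tau$ is a standard exponential independent of $K$. Given also $(K,\tau)$, the differences $\xi_p-\tau\mu(p)$ for $p\ne K$ are standard exponentials.

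Let $N$ be the number of $p$ with $\xi_p/\nu(p)<\xi_K/\nu(K)$. Then $(A,\rho,N)$ determines $K$. With $\lambda=\mu(K)/\nu(K)$ we get
\[
\Ex[N|A,B,K]\le\sum_p(\lambda\nu(p)-\mu(p))_+\le(\lambda-1)_++t ,
\]
so $\Ex\log(1+N)\le\Ex(\log\lambda)_++\Ex t$. Put $I=I(P;B|A)=\Ex\log\lambda$. We have $\Ex(\log\frac1\lambda)_+\le\Ex t$, and $\Ex t\le\sqrt{I/2}$ by Pinsker's inequality. Hence $\Ex\log(1+N)\le I+\sqrt{2I}$.

For every $\beta>1$, comparison with the weights $(1+j)^{-\beta}$ gives $H(N)\le\beta\,\Ex\log(1+N)+\log\zeta(\beta)$. Choose $\beta$ with $\log\zeta(\beta)\le\eta/2$ and use $\beta\sqrt{2I}\le\eta/2+\beta^2I/\eta$. The second bound is symmetric.
\end{IEEEproof}

When a precision $x$ is specified, we write $\approx$ for equality up to $O(x)$, and we say that $A$ \emph{determines} $B$ if $H(B|A)\approx0$. The following lemma is a one-shot analog of Romashchenko's criterion for extracting common information \cite{rom}.

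\begin{lemma}\label{l:extract}
Let $(P_t)_{t\in\F^2}$ be finite-valued. Assume that any $j\in\{1,2,3\}$ of them with affinely independent indices have joint entropy $jn_1-(j-1)n_0\pm x$. Then for every $\eta>0$, after an independent variable is added to the condition, there is a finite-valued $K$ such that, with precision $C_\eta x+\eta$, every $P_t$ determines $K$ and $H(K)\approx n_0$.
\end{lemma}
\begin{IEEEproof}
For affinely independent $t_1,t_2,t_3$ we have $I(P_{t_1};P_{t_2})=n_0+O(x)$ and $I(P_{t_1};P_{t_2}|P_{t_3})=O(x)$. Fix such a triple, let $K$ be the copy of $P_{t_3}$ over $(P_{t_1},P_{t_2})$ from Lemma~\ref{l:race}, and add $\rho$ to the condition. Each of $P_{t_1},P_{t_2}$ determines $K$. By \eqref{eq:sh1}, so does every $P_t$ with $t$ off the line $t_1t_2$. The same argument with the pair $t_1,t_3$ covers the remaining $t$.

The upper bound on $H(K|\rho)$ follows from \eqref{eq:sh1} with constant $Z$. Since $\rho$ is independent of the $P_t$, we also have $H(K|\rho)\ge I(K;P_{t_1},P_{t_2})=I(P_{t_3};P_{t_1},P_{t_2})\ge n_0-O(x)$.
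\end{IEEEproof}

When we apply this lemma to several families, we use independent variables $\rho$. The conclusions then hold simultaneously, and the entropies of the old variables do not change.

\section{Symmetries}\label{sec:sym}

A system is \emph{symmetric} if its entropy profile is invariant under $GL(V)$. The averaging of profiles used in \cite{gr} can be realized as follows: choose an independent uniform $g\in GL(V)$, add it to the condition, and replace $X_v$ by $X_{gv}$. The result is symmetric, and $e$ and $\Delta$ do not increase.

In a symmetric system, conditioning on some of the variables makes small groups of the others nearly independent. This is the familiar correlation rounding argument, cf.\ \cite{rt}.

\begin{lemma}\label{l:window}
Let $X$ have rank $k$, and let $2\le s\le k'\le0.9k$. Symmetrize $X$. One can then add to the condition $X_B$, for a suitable independent set $B$, and restrict to a $k'$-dimensional subspace meeting $\spn B$ trivially, so that the resulting symmetric system satisfies
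\[
e'\le e,\qquad\Delta'\le\Delta,\qquad d'\le400d,\qquad c'_s\le400s^2d .
\]
\end{lemma}
\begin{IEEEproof}
After symmetrization, let $h(j)$ be the joint entropy for $j$ independent vectors, and put $\kappa_j=2h(j+1)-h(j)-h(j+2)\ge0$. With $b=|B|$,
\[
\sum_{j=0}^{k-2}(k-1-j)\kappa_j\le\Delta,\qquad c'_l=\sum_{j=0}^{l-2}(l-1-j)\kappa_{b+j}\quad(l\le k').
\]
Thus $\Delta'\le\Delta$ whenever $b+k'\le k$, and clearly $e'\le e$. Choose the integer $b$ uniformly in $[0,k/20]$. Every $\kappa_{b+j}$ in the second formula has weight at least $k/20$ in the first one. Hence $\Ex\kappa_{b+j}\le400d$ and $\Ex c'_l\le200l^2d$. It remains to take $b$ with $c'_s/s^2+c'_{k'}/k'^2\le400d$.
\end{IEEEproof}

The next lemma is Lupanov's construction \cite{lupanov} in terms of entropy.

\begin{lemma}\label{l:lupanov}
In any system, if $B'\subset\spn B$ and $|B|,|B'|\le m$, where $m\ge2$, then $H(X_{B'}|X_B)=O(e\,m^2/\log m)$.
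\end{lemma}
\begin{IEEEproof}
Split $B$ into $O(m/\log m)$ blocks of size at most $\max(1,\log_qm)$. For each block, list the $O(m)$ vectors of its span, each new one being a combination of two earlier ones. A vector of $B'$ is a sum of one listed vector from each block. So we reach all of $B'$ in $O(m^2/\log m)$ steps, and each step adds at most $e$ to the entropy.
\end{IEEEproof}

\section{Doubling the Rank}\label{sec:double}

We glue two copies of a system along a two-dimensional subspace. The missing points are then recovered as intersections of lines, in the spirit of Ingleton and Main \cite{im}.

\begin{lemma}\label{l:double}
Let $X$ have rank $k\ge3$, and put $x=e+c_4+1$. After an independent variable is added to the condition, $X$ extends to a system of rank $2k-2$ with
\[
e'=O(x),\qquad\Delta'\le2\Delta+O(xk^2/\log k).
\]
\end{lemma}
\begin{IEEEproof}
We work with precision $x$. Choose $W\subset V$ of dimension $2$ and take a copy of $X$ over $X_W$. Index it by a space $V'$ with $V\cap V'=W$. The new system will be indexed by $V+V'$. Call the vectors of $V\cup V'$ \emph{old} and the others \emph{new}.

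\emph{Step 1: old vectors.} Suppose that $A\subset V$ and $A'\subset V'$ each have rank at most $2$ modulo $W$. Then
\begin{equation}\label{eq:old}
H(X_A,X_{A'})\approx n\rk(A\cup A').
\end{equation}
To prove this, we may assume that $A,A'$ are subspaces. The upper bound follows from \eqref{eq:profile} and $H(X_A,X_{A'})\le H(X_A)+H(X_{A'})-H(X_{A\cap A'})$. Conditional independence gives the lower bound
\[
H(X_A,X_W)+H(X_{A'},X_W)-H(X_W)-H(X_W|X_{A\cap W},X_{A'\cap W}).
\]
By \eqref{eq:profile} and $A\cap A'\subset W$, this is $\approx n(\dim A+\dim A'-\dim(A\cap A'))$.

\emph{Step 2: new vectors.} Let $z=a+a'$ be new, with $a\in V$ and $a'\in V'$. By \eqref{eq:old}, the pairs $P_w=(X_{a+w},X_{a'-w})$, $w\in W$, satisfy the assumption of Lemma~\ref{l:extract} with $n_1=2n$ and $n_0=n$. Let $X_z$ be the variable given by that lemma for $\eta=1$. Then $H(X_z)\approx n$.

For every decomposition $z=a+a'$, the pair $(X_a,X_{a'})$ determines $X_z$. Moreover, $(X_z,X_a)$ determines $X_{a'}$. Indeed, for $w\ne0$ the pair $P_w$ determines $X_z$, and $I(X_a;P_w)\approx0$ by \eqref{eq:old}; hence $H(X_z,X_a)\approx2n\approx H(X_a,X_{a'})$. Both statements also hold for old $z$, since then $z,a,a'$ all lie in $V$ or all lie in $V'$.

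\emph{Step 3: functional dependence.} Let $S$ be a subspace with basis $z_1,\dots,z_j$, where $j\le2$. We must show that $(X_{z_1},\dots,X_{z_j})$ determines $X_S$. We may assume that $S$ lies in neither $V$ nor $V'$.

A \emph{splitting} is a linear map $\alpha:S\to V$ with $z-\alpha z\in V'$ for all $z\in S$. Splittings exist, and any linear map $S\to W$ can be added to a splitting. Let $Q_\alpha$ be the tuple of variables indexed by $\alpha S\cup(\mathrm{id}-\alpha)S$. These indices span $S+\alpha S$, and $Q_\alpha$ determines $X_S$.

Let a bar denote reduction modulo $S$. Write $S=S_0\oplus S_1$, where $S_0=\bar\alpha^{-1}(\bar W)$ does not depend on $\alpha$. Both summands have dimension at most $\dim\bar W=2-\dim(S\cap W)$. For $S_1$ this follows from $S\cap W\subset S_0$. For $S_0$ it needs proof only if $S\cap W\ne0$. In that case $S=\spn{w,z}$ with $w\in W$ and $z$ new, and $\alpha z\notin W+S$, so $\dim S_0=1$.

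Consequently, there are splittings $\alpha,\beta$ such that $\bar\alpha,\bar\beta$ vanish on $S_0$ and $\bar\alpha-\bar\beta$ is injective on $S_1$. On $S_1$ these maps agree modulo $\bar W$ and are injective modulo $\bar W$, so their images meet trivially. Thus $(S+\alpha S)\cap(S+\beta S)=S$. By \eqref{eq:sh1} and \eqref{eq:old},
\[
H(X_S)\le I(Q_\alpha;Q_\beta)+O(x)\approx jn .
\]
There is also a splitting $\alpha$ for which $\bar\alpha$ is injective on $S_0$, and hence on $S$. For this splitting $H(Q_\alpha)\approx2jn$. By Step~2, the variables $X_{z_i},X_{\alpha z_i}$ ($i\le j$) determine $Q_\alpha$. Therefore $H(X_{z_1},\dots,X_{z_j})\ge jn-O(x)$, and $e'=O(x)$ follows.

\emph{Step 4: independence.} Extend a basis of $W$ to bases $B$ of $V$ and $B'$ of $V'$. By conditional independence, $H(X_{B\cup B'})\ge(2k-2)n-2\Delta-O(e)$. By Lemma~\ref{l:lupanov}, the entropy of any other basis of $V+V'$ is smaller by at most $O(e'k^2/\log k)$. Since $n'\approx n$, the bound on $\Delta'$ follows.
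\end{IEEEproof}

\section{Correcting the Functional Dependencies}\label{sec:correct}

For large $k$, Lemma~\ref{l:double} decreases $d=\Delta/k^2$ but increases $e$. We now show how to decrease $e$. First we construct variables $Y_p$ whose entropies look like those of a linear system with independent noise. Then we remove the noise by Lemma~\ref{l:extract}.

\begin{lemma}\label{l:thick}
For every $\gamma>0$ there is $s\ge2$ with the following property. Let $X$ be a symmetric system of rank at least $s$, and let $E>0$ satisfy $E\ge e+sc_s$. Then there are a set $\Sigma$ of rank at most $s-2$, a subspace $R\subset\Sigma$, a two-dimensional subspace $L\subset\spn\Sigma$, and numbers $n_0,n_1=n\pm sE$ such that the variables $Y_p:=X_{R+\spn p}$ satisfy
\begin{equation}\label{eq:thick}
H(Y_{p_1},\dots,Y_{p_j}|X_\Sigma)=jn_1-n_0\dim(\spn{p_1,\dots,p_j}\cap L)\pm\gamma E
\end{equation}
for every two-dimensional $U_0$ with $U_0\cap\spn\Sigma=0$ and all linearly independent $p_1,\dots,p_j\in L\oplus U_0$.
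\end{lemma}
\begin{IEEEproof}
Suppose that there is a counterexample for each $s$. Regard their index spaces as initial coordinate subspaces of $\F^\infty$, and measure the entropies in units of $E$. Then $e\le1$ and $c_s\le1/s$. By \eqref{eq:profile}, we can pass to a subsequence along which
\[
g(A):=\lim\,(H(X_A)-n\rk A)
\]
exists for every finite $A\subset\F^\infty$. For independent $A$ we have $g(A)=0$. All limits and all terms $o(1)$ refer to this subsequence, along which $n$ may be unbounded. All sets below are finite and do not depend on $s$. By symmetry, injective linear maps preserve their entropies. Fix a small $\varepsilon>0$.

\emph{Step 1: two general facts.} Let $a\notin\spn B$, and take $a_1,\dots,a_N$ independent modulo $\spn B$. By symmetry,
\[
N\,H(X_a|X_B)\ge H(X_{a_1},\dots,X_{a_N}|X_B)\ge Nn-g(B)-o(1).
\]
As $N$ is arbitrary, $H(X_a|X_B)\ge n-o(1)$. The chain rule gives $H(X_A|X_B)\ge n(\rk(A\cup B)-\rk B)-o(1)$ for all $A,B$, and therefore
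\begin{equation}\label{eq:upper}
I(X_A;X_B)\le n\dim(\spn A\cap\spn B)+g(A)+o(1).
\end{equation}

The second fact is that for any subspaces $R\subset A$ there is a set $Z\supset R$ with $\spn Z\cap A=R$ such that
\begin{equation}\label{eq:decouple}
I(X_{A_1};X_{A_2}|X_Z)\le\varepsilon+o(1)\quad\text{for all subspaces }A_1,A_2\subset A\text{ with }A_1\cap A_2=R .
\end{equation}
Indeed, take subspaces $A^1,A^2,\ldots\supset R$ of dimension $\dim A$ such that $A,A^1,A^2,\dots$ are independent modulo $R$. Put $Z_l=A^1\cup\dots\cup A^l$. The numbers $\lim(H(X_A|X_{Z_l})-n\dim A/R)$ are nonnegative and nonincreasing in $l$. So $\lim I(X_A;X_{A^{l+1}}|X_{Z_l})\le\varepsilon$ for some $l\ge1$. We take $Z=Z_l$ and note that $A_2$ can be moved into $A^{l+1}$ while $A_1$ and $Z$ stay fixed.

\emph{Step 2: a supermodular function.} Let $M$ be a subspace with a basis $J$ of size $m$, where $m$ is a large multiple of $4$. For a set $B$ and a subspace $S\subset M$ define
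\[
\lambda(B):=\lim\big(I(X_J;X_B)-n\dim(M\cap\spn B)\big),\qquad
\Lambda(S):=\sup\{\lambda(B):M\cap\spn B=S\}.
\]
Enlarging $B$ without changing $M\cap\spn B$ does not decrease $\lambda(B)$. By \eqref{eq:upper}, $\Lambda(S)\le0$. Taking for $B$ a basis of $S$ and applying Lemma~\ref{l:lupanov}, we get $\Lambda(S)\ge-O(m^2/\log m)$. We claim that
\begin{equation}\label{eq:super}
\Lambda(S+S')+\Lambda(S\cap S')-\Lambda(S)-\Lambda(S')\ge0 .
\end{equation}
Take subspaces $B=S\oplus B_1$ and $B'=S'\oplus B'_1$ that nearly attain the suprema for $S$ and $S'$. By symmetry we may assume that $M,B_1,B_1'$ are independent. Choose $Z$ as in \eqref{eq:decouple} for $A=M+B+B'$ and $R=S\cap S'$, with any $\varepsilon'>0$ in place of $\varepsilon$. The Shannon type inequality
\[
I(X_J;X_B|X_Z)+I(X_J;X_{B'}|X_Z)\le I(X_J;X_B,X_{B'}|X_Z)+I(X_B;X_{B'}|X_Z)
\]
gives $\lambda(B\cup Z)+\lambda(B'\cup Z)\le\lambda(B\cup B'\cup Z)+\lambda(Z)+\varepsilon'$. The spans of these four sets meet $M$ in $S$, $S'$, $S+S'$ and $S\cap S'$, respectively. This proves \eqref{eq:super}.

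\emph{Step 3: a random code.} By \eqref{eq:super}, the average of $\Lambda$ over the $l$-dimensional subspaces of $M$ is convex in $l$. It is bounded by $O(m^2/\log m)$, so its second difference is $O(1/\log m)$ at some $l\in[m/10,m/5]$.

Choose a uniformly random flag $W\subset W\oplus L\subset M$ with $\dim W=l$ and $\dim L=2$. Sum the left side of \eqref{eq:super} over all pairs of distinct subspaces strictly between $W$ and $W\oplus L$. The expectation of this sum is $O(1/\log m)$. Next, split $J$ into four equal blocks. With probability at least $1-4q^{l+2-m/4}$, the coordinate projection of $W\oplus L$ onto each block is injective. So for large $m$ we can fix a flag for which these projections are injective and the sum is at most $\varepsilon$.

Put $b=\frac12(\Lambda(W\oplus L)-\Lambda(W))$. For the $q+1\ge3$ intermediate subspaces $S$, any two of the numbers $\Lambda(S)-\Lambda(W)$ have their sum in $[2b-\varepsilon,2b]$. It follows that
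\begin{equation}\label{eq:affine}
\Lambda(W+L')=\Lambda(W)+b\dim L'\pm\varepsilon\qquad\text{for every subspace }L'\subset L .
\end{equation}

\emph{Step 4: the variables $Y_p$ nearly attain the supremum.} Fix a two-dimensional $U_0$ with $U_0\cap M=0$. Let $R=W\oplus R_1$, where $R_1\cap(M+U_0)=0$. Consider independent $p_1,\dots,p_j\in L\oplus U_0$, where $0\le j\le4$. Put
\[
P=\spn{p_1,\dots,p_j},\qquad S=W+(P\cap L),\qquad B_p=R\cup\bigcup_{i\le j}(R+\spn{p_i}).
\]
Then $M\cap\spn{B_p}=S$. We claim that if $\dim R_1$ is large enough, then
\begin{equation}\label{eq:attain}
\lambda(B_p)\ge\Lambda(S)-2\varepsilon .
\end{equation}
There are finitely many tuples $p$, so it suffices to treat one of them.

Each $z\in S$ can be written uniquely as $\omega(z)+\sum_i\alpha_i(z)p_i$ with $\omega(z)\in W$. Extend $\omega$ to a linear map $M\to W$. Since the block projections are injective on $S$, we can extend $\alpha_i$ to a functional on $M$ that vanishes on the vectors of $J$ outside the $i$-th block. Take linear maps $\beta_1,\dots,\beta_N:M\to R_1$ with kernel $S$ and independent images. Define
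\[
\sigma_0=\mathrm{id}_M,\qquad\sigma_t=\omega+\sum_i\alpha_ip_i+\beta_t\quad(1\le t\le N).
\]
These maps are injective and fix $S$ pointwise, and their images are independent modulo $S$. Write $J_t=\sigma_tJ$. By the choice of the $\alpha_i$, we have $J_t\subset B_p$ for $t\ge1$.

Take a subspace $B=S\oplus B_1$ with $B\cap M=S$ and $\lambda(B)\ge\Lambda(S)-\varepsilon$. By symmetry we may assume that $B_1$ meets $\sum_t\sigma_tM$ trivially. The chain rule and \eqref{eq:upper} give
\[
\sum_{t=1}^N I(X_{J_t};X_B|X_{J_0},\dots,X_{J_{t-1}})\le g(B)-\lambda(B)+o(1).
\]
The number $g(B)-\lambda(B)$ does not depend on $N$. So for large $N$ some term has limit at most $\varepsilon$. There is a linear automorphism that exchanges $J_0$ with $J_t$ and fixes $B$ and the other copies of $J$. Hence $I(X_J;X_B|X_{J_1},\dots,X_{J_t})\le\varepsilon+o(1)$, and
\[
I(X_J;X_{B_p})\ge I(X_J;X_{J_1},\dots,X_{J_t})\ge I(X_J;X_B)-\varepsilon-o(1).
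\]
This proves \eqref{eq:attain}.

\emph{Step 5: conclusion.} Choose $Z$ as in \eqref{eq:decouple} for our $R$ and $A=M+R+U_0$, and put $\Sigma=Z\cup J$. Then $U_0\cap\spn\Sigma=0$. The number $n_1=H(Y_p|X_Z)$ is the same for all $p\in A\setminus R$, and $n_1-n$ converges. By \eqref{eq:decouple},
\[
H(Y_{p_1},\dots,Y_{p_j}|X_Z)=jn_1\pm(3\varepsilon+o(1)).
\]
The span of $B_p\cup Z$ still meets $M$ in $S$, so $\lambda(B_p\cup Z)=\Lambda(S)\pm2\varepsilon$. The case $j=0$ gives $\lambda(Z)=\Lambda(W)\pm2\varepsilon$. Together with \eqref{eq:affine}, this yields
\[
I(X_J;Y_{p_1},\dots,Y_{p_j}|X_Z)=(n+b)\dim(P\cap L)\pm(5\varepsilon+o(1)).
\]
Take $\varepsilon=\gamma/9$ and $n_0=n+b$, and subtract the last two displayed equalities. We obtain \eqref{eq:thick} for all large $s$ in the subsequence, for our $U_0$ and hence, by symmetry, for every admissible $U_0$. The bounds on $\rk\Sigma$, $n_0$ and $n_1$ also hold for large $s$. This is a contradiction.
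\end{IEEEproof}

\begin{remark}
The motivation for this proof comes from channel polarization \cite{arikan}. Think of $X_J$ as a noisy observation of $m$ symbols, and of $W$ as the parity checks of a random code. Away from the decoding threshold, each component of a symbol is either recovered or lost completely. Step~3 selects a rate at which few components are near the threshold.
\end{remark}

\begin{lemma}\label{l:correct}
For every $\gamma>0$ there is $s\ge2$ with the following property. Let $X$ be a symmetric system of rank $k+s$, where $k\ge2$, and put $E=e+sc_s+1$. Then there are a set $\Sigma$, a $k$-dimensional subspace $U$ with $U\cap\spn\Sigma=0$, and a system $(K_u)_{u\in U}$ such that
\[
e'\le\gamma E,\qquad\Delta'\le\Delta+O_\gamma(kE),\qquad H(K_u|X_u)+H(X_u|K_u)=O_\gamma(E).
\]
Here the new condition consists of the old one, $X_\Sigma$, and an independent variable.
\end{lemma}
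\begin{IEEEproof}
Fix a small $\eta>0$. Apply Lemma~\ref{l:thick} with $\eta/C_\eta$ in place of $\gamma$, choose $U$, and add $X_\Sigma$ to the condition. We work with precision $\eta E$. For $u\in U\setminus0$, formula \eqref{eq:thick} allows us to apply Lemma~\ref{l:extract} to the family $(Y_{u+t})_{t\in L}$. We get a variable $K_u$ with $H(K_u)\approx n_0$ that is determined by every $Y_{u+t}$.

Let $u_1,\dots,u_j\in U$ be independent, where $j\le2$, and let $t_1,t_2$ be a basis of $L$. Put
\[
A=(Y_{u_i})_{i\le j},\qquad B=(Y_{u_i+t_i})_{i\le j},\qquad K=(K_{u_i})_{i\le j}.
\]
Each of $A,B$ determines $K$. By \eqref{eq:thick}, the components of $A$ have mutual information $\approx0$, so $H(K)\approx jn_0$. Also $I(A;B)\approx jn_0$. Hence $I(A;B|K)\approx0$ by \eqref{eq:sh2}.

Now let $0\ne w\in\spn{u_1,\dots,u_j}$. Formula \eqref{eq:thick} gives $I(Y_{w+t_1};Y_{w+t_2}|A)\approx0$, so $A$ determines $K_w$ by \eqref{eq:sh1}. The span of the vectors $u_i+t_i$ contains $w+t$ for some $t\in L$. We have $I(Y_{w+t+t_1};Y_{w+t+t_2}|B)\approx0$, so $B$ also determines $K_w$. By \eqref{eq:sh1} once more, $K$ determines $K_w$. Thus $e'=O(\eta E)$, which is at most $\gamma E$ for small $\eta$.

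Since $X_u$ is a part of $Y_u$, we have $H(X_u|K_u)\le H(Y_u|K_u)\approx n_1-n_0=O_\gamma(E)$. Since $R\subset\Sigma$, we have $H(Y_u|X_u)\le q^se$, and so $H(K_u|X_u)=O_\gamma(E)$. In particular, $n'\le n+O_\gamma(E)$. Finally, for a basis $B_0$ of $U$, inequality \eqref{eq:profile} gives $H(X_{B_0}|X_\Sigma)\ge kn-\Delta-q^se$. Replacing $X_{B_0}$ by $K_{B_0}$ loses at most $O_\gamma(kE)$.
\end{IEEEproof}

\section{Stability of Projective Geometries}\label{sec:main}

A set $\Omega$ of tuples $x=(x_v)_{v\in\F^r}$ is called \emph{linear} if there are an $\F$-space $G$ and injections $f_v:\{x_v:x\in\Omega\}\to G$ such that the map $v\mapsto f_v(x_v)$ is linear for every $x\in\Omega$. Singletons are linear, and so are subsets of linear sets. If $X$ is supported on a linear set, then $f_v(X_v)=\sum v_iU_i$ for some random vectors $U_1,\dots,U_r\in G$.

\begin{theorem}\label{th:main}
For every prime power $q$ and every $r\ge3$ there is a constant $C$ with the following property. Let $X=(X_v)_{v\in\F_q^r}$ be finite-valued random variables, with $X_0$ constant, such that $|H(X_A)-n\rk A|\le\delta$ for some $n$ and all $A\subset\F_q^r$. Then there is a function $T$ of $X$ with
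\[
H(T)\le C(\delta+1)
\]
such that the support of $X$ given any value of $T$ is a linear set.
\end{theorem}

We need two more lemmas. The first handles systems with a very small defect. It is a self-correction argument for a statement of the same type as Levi's theorem quoted in \cite{gl}.

\begin{lemma}\label{l:small}
Let $X$ be a system on $\F^r\oplus\spn z$ without a condition. If its defect tends to $0$, then its restriction to $\F^r$ belongs to some linear set with probability tending to $1$, uniformly in the alphabets.
\end{lemma}
\begin{IEEEproof}
Consider a sequence of systems with defect tending to $0$. The word ``almost'' will mean up to $o(1)$ in probability or in total variation. By \eqref{eq:profile} and Pinsker's inequality, the variables indexed by independent subspaces are almost independent. For $w\in\spn{u,v}$, fix the best predictor of $X_w$ from $(X_u,X_v)$; it errs with probability at most $e$. Call a tuple \emph{regular} if it agrees with all these predictions.

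\emph{Step 1: a common alphabet.} Let $Q$ be the alphabet of $X_z$, and let $\mu$ be its law. Let $y$ be an independent sample of $X$. If $x$ is a copy of $y$ over $y_N$ for a subspace $N$, then $x$ is almost always regular. Its coordinates at vectors independent modulo $N$ are almost independent of each other and of $y$.

For $v\in\F^r\setminus0$, let $\varphi_v(a)\in Q$ be the value predicted at $z$ from the value $a$ at $v$ and the value $y_{z-v}$ at $z-v$. Let $\psi_v$ be the analogous prediction from $z$ to $v$. Taking $N=\spn{z-v}$, we see that for almost all $y$ these maps are almost inverse and almost measure preserving.

Let $u,u'\in\F^r$ be independent, and let $x$ be a copy of $y$ over $y_{\spn{u-u'}}$. Then almost always
\begin{equation}\label{eq:same}
\varphi_u(x_u)=\varphi_{u'}(x_{u'}).
\end{equation}
Indeed, let $x'$ be a copy of $y$ over $y_{\spn{z-u,z-u'}}$. The pairs $(y,x_u)$ and $(y,x'_u)$ have almost the same law, so we can couple them so that $x'_u=x_u$ almost always. By regularity $x'_{u'}=x_{u'}$, and both sides of \eqref{eq:same} equal $x'_z$.

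\emph{Step 2: operations.} Transport the predictors to $Q$ by the maps $\varphi,\psi$. For independent $u,v\in\F^r$, the prediction at $u+v$ gives an operation $+_{u,v}$ on $Q$. For $\lambda\in\F\setminus0$, the prediction at $\lambda u$ gives a map $s_{\lambda,u}:Q\to Q$.

If $u,u',v$ are independent, then \eqref{eq:same} for the pairs $(u,u')$ and $(u+v,u'+v)$ shows that $+_{u,v}$ and $+_{u',v}$ almost coincide. The second index can be changed in the same way. As $r\ge3$, these changes connect all independent pairs, so we get a single operation $+$. Similarly, \eqref{eq:same} for $(u,u')$ and $(\lambda u,\lambda u')$ gives a single map $s_\lambda$.

Fix a typical $y$ and put $a_v=\varphi_v(X_v)$. Almost always $a_{u+v}=a_u+a_v$ for independent $u,v$, and $a_{\lambda v}=s_\lambda a_v$. For independent indices, the $a_v$ are almost independent with law $\mu$. Write $\bar a=s_{-1}a$. It follows that independent $a,b,c\sim\mu$ almost always satisfy
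\begin{gather*}
a+b=b+a,\qquad(a+b)+c=a+(b+c),\qquad(a+b)+\bar b=a,\qquad a+(\bar a+b)=b,\\
s_\lambda(a+b)=s_\lambda a+s_\lambda b,\qquad s_{1/\lambda}s_\lambda a=a .
\end{gather*}
Moreover, $(a,a+b)$ almost has law $\mu\times\mu$, and $s_\lambda a$ almost has law $\mu$.

\emph{Step 3: a group.} Measure the distance between maps $f,g:Q\to Q$ by $\mu\{f\ne g\}$. Call $f$ \emph{$\kappa$-good} if it preserves $\mu$ up to $\kappa$ in total variation and $f(b+c)=f(b)+c$ with probability at least $1-\kappa$. Put $\tau_a(b)=a+b$. By Markov's inequality, there are $\kappa=o(1)$, exceeding all the errors above, and a set $Q_0$ of measure at least $1-\kappa$, such that for every $a\in Q_0$:
\begin{itemize}
\item the maps $\tau_a,\tau_{\bar a}$ are $\kappa$-good, and $\tau_a\tau_{\bar a}$ is within $\kappa$ of the identity;
\item $\tau_a(b)+\bar b=a$ with probability at least $1-\kappa$.
\end{itemize}

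Let $f,g$ be $O(\kappa)$-good. Then so is $fg$, and we have three further facts.
\begin{itemize}
\item[(i)] The distance between $f$ and $g$ is $O(\kappa)$ or $1-O(\kappa)$. Indeed, except with probability $O(\kappa)$, agreement at $b$ implies agreement at $b+c$, and these two points are almost independent.
\item[(ii)] The maps $fg$ and $gf$ are $O(\kappa)$-close, since both send $b+c$ to $f(b)+g(c)$ except with probability $O(\kappa)$.
\item[(iii)] The map $f$ is $O(\kappa)$-close to $\tau_b\tau_{\bar a}$ for some $a,b\in Q_0$. Indeed, by Markov's inequality there is $a\in Q_0$ such that $b=f(a)\in Q_0$ and $f\tau_a$ is $O(\kappa)$-close to $\tau_b$.
\end{itemize}
Identify two $O(\kappa)$-good maps if their distance is below $1/2$. By (i), this is an equivalence compatible with composition. By (ii) and (iii), the classes of the maps $\tau_b\tau_{\bar a}$ with $a,b\in Q_0$ form an abelian group $G$, the inverse of $[\tau_b\tau_{\bar a}]$ being $[\tau_a\tau_{\bar b}]$. Only boundedly many compositions are involved in checking the axioms. By (iii), $G$ contains $[\tau_a]$ for $a\in Q_0$, and the rule $f\mapsto s_\lambda fs_{1/\lambda}$ induces an endomorphism $\sigma_\lambda$ of $G$. By the second property of $Q_0$, the map $a\mapsto[\tau_a]$ is injective on $Q_0$.

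Put $g_v=[\tau_{a_v}]$ and $g_0=0$, and write $G$ additively. On an event $\Omega$ of probability $1-o(1)$ we have $a_v\in Q_0$, $X_v=\psi_v(a_v)$, $g_{\lambda v}=\sigma_\lambda g_v$, and $g_{u+v}=g_u+g_v$ for independent $u,v$. For parallel nonzero $u,u'$, take $v\notin\spn u$; then $g_{u+u'}+g_v=g_{u+u'+v}=g_u+g_{u'}+g_v$. So $v\mapsto g_v$ is additive on $\Omega$.

Consider the subgroup of $G$ generated by the values of the $g_v$ on $\Omega$. It is invariant under the $\sigma_\lambda$. With $\sigma_0=0$, the identities $\sigma_1=\mathrm{id}$, $\sigma_{\lambda+\lambda'}=\sigma_\lambda+\sigma_{\lambda'}$ and $\sigma_{\lambda\lambda'}=\sigma_\lambda\sigma_{\lambda'}$ hold on its generators. Hence it is an $\F$-space, and the injections $X_v\mapsto g_v$ show that $\Omega$ is linear.
\end{IEEEproof}

The second lemma transfers linearity from a derived system back to the original one. Fix $N>0$. For a system $X$ on $\F^r$ with condition $T$, define
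\[
\lin(X|T):=\inf\big\{I(\Omega;X|T)+N\Pr[\Omega\text{ is not linear}]\big\}.
\]
The infimum is over random sets of tuples $\Omega$, jointly distributed with $(X,T)$, such that $X\in\Omega$. Clearly $\lin(X|T)\le N$. If $T'$ is finite-valued, then $\lin(X|T,T')$ is the average of the corresponding quantities over the values of $T'$. \emph{No constant below depends on $N$.}

\begin{lemma}\label{l:transfer}
\begin{itemize}
\item[(a)] $\lin(X|T,T')\le\lin(X|T)\le\lin(X|T,T')+I(X;T'|T)$.
\item[(b)] If $H(X_v|X'_v,T)+H(X'_v|X_v,T)\le x$ for all $v$, then $\lin(X|T)\le\lin(X'|T)+O(x+1)$.
\item[(c)] Let $X$ be a system on $V$ of rank at least $3r$ and defect $\delta$. For an injective linear map $\theta:\F^r\to V$, put $X^\theta=(X_{\theta v})_v$. Then the numbers $\lin(X^\theta|T)$ differ from each other by $O(\delta+1)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) For the first inequality, generate $\Omega$ independently of $T'$ given $(X,T)$. The second follows from the chain rule.

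(b) Order the values of $X_v$ by decreasing probability given $(X'_v,T)$, and let $j_v$ be the position of the actual value. Then $\Ex\log j_v\le x$, so $H(j_v)\le2x+\log\zeta(2)$. Define $j'_v$ symmetrically, and let $T'$ consist of all these positions. Given $(T,T')$, the supports of $X$ and $X'$ are related by coordinatewise bijections. A set $\Omega$ can always be intersected with the conditional support, so $\lin(X|T,T')=\lin(X'|T,T')$. Now apply (a).

(c) Suppose first that the images of $\theta,\theta'$ meet trivially, and put $T'=X^{\theta'-\theta}$. By \eqref{eq:profile}, $I(X^\theta;T'|T)=O(\delta)$. Given $(T,T')$, each of $X_{\theta v},X_{\theta'v}$ has entropy at most $e$ conditional on the other. So (a) and (b) apply. In general, compare $\theta$ and $\theta'$ with a third map whose image meets both of their images trivially.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
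We first show that $\lin(X|T)=O(\delta+1)$ for every system of rank $r$ with defect $\delta$ and an arbitrary condition $T$. We will choose, in this order, a small $\varepsilon$, a small $\gamma$, the number $s$ from Lemma~\ref{l:correct}, and a large $k\ge s$. All of them will depend only on $q$ and $r$.

\emph{Step 1: one cycle.} Consider a system of rank $k$, and put $\Phi=e+s^3d$. A \emph{round} applies Lemma~\ref{l:window}, with $4$ in place of $s$, to pass from the current rank $l$ to $\lfloor0.9l\rfloor$, and then applies Lemma~\ref{l:double}. For large $k$, a round multiplies the rank by at least $1.75$. Since $2/1.75^2<2/3$, it gives
\[
e'=O(e+d+1),\qquad d'\le\tfrac23d+O\big((e+d+1)/\log k\big).
\]
After $25$ rounds the parameters $e_1,d_1$ satisfy
\[
e_1=O(\Phi+1),\qquad s^3d_1\le4\cdot10^{-5}\,\Phi+O_\gamma\big((\Phi+1)/\log k\big).
\]

Next apply Lemma~\ref{l:window} to pass to rank $k+s$, and then apply Lemma~\ref{l:correct}. In the latter, $E\le e_1+400s^3d_1+1$. Once $k$ is large in terms of $\gamma$, this is $O(\Phi+1)$ with a constant independent of $\gamma$. We are back at rank $k$, with $e'\le\gamma E$ and $d'\le1600d_1+O_\gamma(E/k)$. Hence
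\begin{equation}\label{eq:contract}
\Phi'\le\frac\Phi{10}+O\big(\gamma(\Phi+1)\big)+O_\gamma\Big(\frac{\Phi+1}{\log k}\Big)\le\frac\Phi2+\varepsilon
\end{equation}
for suitable $\gamma$ and $k$.

\emph{Step 2: the cost of a cycle.} All ranks in a cycle are between $3r$ and $O(k)$, and all defects are $O_\varepsilon(\Phi+1)$. We check that each operation decreases the numbers $\lin(X^\theta|T)$ by at most $O_\varepsilon(\Phi+1)$. By Lemma~\ref{l:transfer}(c), the choice of $\theta$ is immaterial, which takes care of extensions and restrictions. Symmetrization replaces these numbers by their average. An independent variable in the condition changes nothing. If we condition on $X_B$, where $\spn B$ meets the image of $\theta$ trivially, then $I(X^\theta;X_B)=O_\varepsilon(\Phi+1)$ by \eqref{eq:profile}, and part (a) applies. The passage from $X_u$ to $K_u$ is covered by part (b).

\emph{Step 3: iteration.} Apply Lemma~\ref{l:double} to the given system until its rank is at least $k$, and restrict to a $k$-dimensional space containing the original one. This gives $\Phi=O_\varepsilon(\delta+1)$. By \eqref{eq:contract}, after $O_\varepsilon(\log(\delta+2))$ cycles we have $\Phi\le3\varepsilon$, and the sum of $\Phi+1$ over these cycles is $O_\varepsilon(\delta+1)$.

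One more application of Lemma~\ref{l:window} gives a system of rank $r+1$ and defect $O(\varepsilon)$. Let $T^*$ be its condition and $X^*$ its restriction to $\F^r$. By Step~2,
\begin{equation}\label{eq:back}
\lin(X|T)\le\lin(X^*|T^*)+O_\varepsilon(\delta+1).
\end{equation}

\emph{Step 4: the exceptional event.} The functional $D$ is nonnegative and is an average over the values of the condition. So Markov's inequality and Lemma~\ref{l:small} give an event $\mathcal B$, outside which $X^*$ belongs to a linear set depending only on $T^*$. Its probability $p$ tends to $0$ with $\varepsilon$, uniformly in $X$. Conditioning on the indicator of $\mathcal B$ changes $D$ by $O(h(p))$, where $h$ is the binary entropy function. Thus the value $D_{\mathcal B}$ of $D$ for $X^*$ on the event $\mathcal B$ satisfies $pD_{\mathcal B}=O(\varepsilon+h(p))$. We now fix $\varepsilon$ so small that always $p(D_{\mathcal B}+1)\le1/2$.

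Let $\chi$ be the supremum of $\lin(X|T)/(D(X)+1)$ over all systems of rank $r$. It is finite, since $\chi\le N$. By Lemma~\ref{l:transfer}(a),
\[
\lin(X^*|T^*)\le\log2+p\,\chi\,(D_{\mathcal B}+1)\le\log2+\chi/2 .
\]
Together with \eqref{eq:back}, this gives $\chi\le O(1)+\chi/2$. So $\chi=O(1)$, independently of $N$.

\emph{Step 5: a deterministic partition.} Let $X$ be as in the theorem; its defect is $O(\delta)$. Choose $N$ larger than the logarithm of the size of its support, and take a nearly optimal $\Omega$. Whenever $\Omega$ is not linear, replace it by $\{X\}$. The resulting set $\tilde\Omega$ is always linear and contains $X$. Moreover,
\[
I(\tilde\Omega;X)\le I(\Omega;X)+H(\tilde\Omega|\Omega)\le I(\Omega;X)+N\Pr[\Omega\text{ is not linear}]=O(\delta+1).
\]
Apply Lemma~\ref{l:race} with constant $A$, $B=X$, $P=\tilde\Omega$ and $\eta=1$. We get a linear set $K\ni X$ that is a function of $(X,\rho)$ and has $H(K|\rho)=O(\delta+1)$. For a suitable fixed value of $\rho$, the function $T=K$ is as required.
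\end{IEEEproof}

The theorem leads to a description of all distributions with a profile near the given ray. We use a result of Tao \cite{tao}: a random element $U'$ of a finite abelian group $G$ can be coupled with a uniform element $U$ so that $H(U-U')=O(1+\log|G|-H(U'))$.

\begin{corollary}\label{c:uniform}
Under the assumptions of Theorem~\ref{th:main}, the distribution can be extended by a random integer $m$ and a matrix $U$, uniform in $\F_q^{r\times m}$ given $m$, such that
\[
H(m)+H(X_v|vU)+H(vU|X_v)=O(\delta+1)\qquad\text{for all }v .
\]
Conversely, these bounds imply that the profile of $X$ is within $O(\delta+1)$ of a multiple of the rank function.
\end{corollary}
\begin{IEEEproof}
We work with precision $\delta+1$. Let $\iota_A$ be minus the logarithm of the probability of the observed value of $X_A$. We have $\Ex|\iota_A+\iota_B-\iota_{A\cup B}|\le I(X_A;X_B)+2$, and $\iota_{A\cup B}-\iota_B$ is nonnegative with mean $H(X_A|X_B)$. For independent $u,v$ and $w=u+v$, both $\iota_u+\iota_w$ and $\iota_v+\iota_w$ are therefore close in mean to $\iota_{\{u,v,w\}}$. So $\Ex|\iota_u-\iota_v|\approx0$ for all nonzero $u,v$. Put $m=\lceil\max_v\iota_v/\log q\rceil$. Then $\Ex m\log q\approx n$ and $H(m|X_v)\approx0$ for $v\ne0$. By \eqref{eq:sh1}, $H(m)\approx0$.

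Given $(T,m)$, each $X_v$ takes at most $q^m$ values. Compose the injections $f_v$ with a uniformly random linear map to $\F^m$. Each value then collides with at most one other value on average. Fixing suitable maps, we obtain a matrix $U'$ such that $X_v$ and $vU'$ determine each other. Thus $H(U'|m)\approx rn\approx\Ex\,rm\log q$, and we apply Tao's result for each value of $m$. The converse holds because the profile of $(vU)_v$ given $m$ is a multiple of the rank function.
\end{IEEEproof}

\section{Information Inequalities, Secret Sharing, and Triple Systems}\label{sec:appl}

Inequalities for the entropies of sums of random vectors refer to a given addition, while information inequalities must hold for all distributions. Over a finite field, Theorem~\ref{th:main} converts the former into the latter.

\begin{corollary}\label{c:ineq}
For fixed $q$ and $r\ge3$ there is $C'$ such that, for all real coefficients $(a_A)_{A\subset\F_q^r}$, the following are equivalent.
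\begin{itemize}
\item[(i)] $\sum a_AH(Y_A)\ge0$ whenever $Y_v=\sum v_iU_i$ for arbitrarily dependent random vectors $U_i$ in a finite $\F_q$-space.
\item[(ii)] $\sum a_AH(X_A|Z)+C'\big(\sum|a_A|\big)D(X)\ge0$ for all finite-valued $(X_v)_{v\ne0}$ and $Z$. Here $D(X)$ is not conditioned on $Z$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
Assume (i), and take $T$ from Theorem~\ref{th:main}. Then $\sum a_AH(X_A|Z,T)\ge0$. Removing $T$ changes each entropy by at most $H(T)\le C'(D(X)+1)$. To remove the additive constant, apply the resulting inequality to many independent copies of $(X,Z)$.

Conversely, let $Z=(Z_1,\dots,Z_r)$ be uniform and independent of the $U_i$, and put $X_v=\sum v_i(U_i+Z_i)$. Then $D(X)=0$ and $H(X_A|Z)=H(Y_A)$.
\end{IEEEproof}

\begin{example}
Let $q=p$ be prime, and let $w_0,\dots,w_p\in\F_p^3$ represent the points of a projective line. Using the polynomial method, Green and Ruzsa \cite[Theorem~1.3]{green-ruzsa} proved the Kakeya inequality $H(Y_{w_0})\le(1+c/\log p)\max_{i\ge1}H(Y_{w_i})$ for linear forms, with an absolute constant $c$. Taking a product of independent copies, transformed by all linear automorphisms of $\spn{w_0,w_1}$ that fix $w_0$, we can replace the maximum by the average. Hence, for some $C_p$,
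\[
H(X_{w_0}|Z)\le\Big(1+\frac c{\log p}\Big)\frac1p\sum_{i=1}^pH(X_{w_i}|Z)+C_pD(X)
\]
is an unconditional linear information inequality.
\end{example}

In a \emph{port} of $PG(r-1,q)$, one point $p_0$ stands for the secret, and the other points are the parties. A set of parties is qualified if its span contains $p_0$. In a perfect scheme, the qualified sets determine the secret and the other sets are independent of it.

\begin{corollary}
Consider a perfect secret sharing scheme for a port of $PG(r-1,q)$, $r\ge3$, in which the entropy of each share exceeds that of the secret by at most $\delta$. Then the secret and the shares satisfy the conclusions of Theorem~\ref{th:main} and Corollary~\ref{c:uniform}, with constants depending only on $q$ and $r$.
\end{corollary}
\begin{IEEEproof}
Consider the linear constraints consisting of the Shannon type inequalities, the equalities of the access structure, and the inequalities saying that no share is larger than the secret. By the polymatroid form of the Brickell--Davenport theorem \cite{bd,mp}, every nonzero solution is a multiple of the rank function of a connected matroid with the given port. A connected matroid is determined by its port (Lehman's theorem, see \cite{mp}). So the solutions are exactly the nonnegative multiples of the rank function of $PG(r-1,q)$.

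By Hoffman's bound \cite{hoffman}, the distance from a point to a fixed nonempty polyhedron is at most a constant times the largest violation of its constraints. The profile of the scheme is therefore within $O(\delta)$ of such a multiple. It remains to let $X_v$ be the variable at the point $\spn v$.
\end{IEEEproof}

The last application is combinatorial. A \emph{partial Steiner triple system} is a family of triples in which each pair of points lies in at most one triple. In contrast with the associative triples of \cite{gl,green}, many Fano planes force an exact group structure.

\begin{corollary}
There is an absolute constant $C$ with the following property. Let a partial Steiner triple system on $N$ points contain at least $\alpha N^3$ Fano planes, where $0<\alpha\le1$. Then there are at least $(\alpha/2)^CN^3$ of these planes and an injection $f$ of their points into an $\F_2$-space such that $f(x)+f(y)+f(z)=0$ for each of their triples.
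\end{corollary}
\begin{IEEEproof}
Color the points at random by the nonzero vectors of $\F_2^3$. For some coloring, at least a $7^{-7}$ fraction of the planes are mapped isomorphically onto $PG(2,2)$. Choose one of these planes uniformly, and let $X_v$ be its point of color $v$. Then $e=0$, $n\le\log N$, and $\Delta\le\log(1/\alpha)+O(1)$. Take $T$ from Theorem~\ref{th:main}. Some value of $T$ has probability at least $\exp(-H(T))$. On the corresponding planes, put $f(x)=(f_v(x),v)$, where $v$ is the color of $x$.
\end{IEEEproof}

\section{Conclusion and perspectives}

\paragraph{Explicit constants}
Lemma~\ref{l:thick} is proved by compactness, and we have no value for $C$ even for the Fano plane. Apart from Lemma~\ref{l:race}, the estimates in a cycle use only copies, symmetry, and Shannon type inequalities. The linear programming approach of \cite{gr} might find a much shorter cycle, and thereby make the inequalities of Corollary~\ref{c:ineq} explicit.

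\paragraph{Other matroids}
We have treated only the geometries $PG(r-1,q)$ with $r\ge3$. Some restriction is needed: for $q=r=2$, every Latin square gives a system of defect zero. It would be interesting to characterize the matroids for which every approximate entropic representation is, in the sense of Corollary~\ref{c:uniform}, close to a mixture of exact ones.

\end{document}
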